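# The Zero-Error Oblivious Update Bandwidth with $k$ Entangled Helpers: Designs and a Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stale node of a linear $(n,k)$ MDS code over a prime field $\mathbb F_q$ must refresh its $\alpha$ symbols from $k$ helpers, with zero error, after at most $t$ unknown file symbols have changed. Entanglement among the helpers is known to save a factor of two through superdense coding. We show that the supremum of the saving is exactly four. No such code gains more, and long Reed–Solomon codes with suitable binary encoders gain $4-o(1)$. After one flipped bit, their classical helpers must send $(1-o(1))\alpha$ bits on average, while entangled helpers send $(1/4+o(1))\alpha$ qubits. Behind this is a general formula. Let $\nu$ be the least support size of a distribution whose Fourier transform vanishes on the nonzero differences of the possible changes at the stale node. The optimal bandwidth is $k\log_2\lceil\sqrt\nu\rceil$ up to an additive $O(\nu\alpha\log q)$, which determines it asymptotically when $k\gg\nu\alpha\log q$. The converse allows any finite-dimensional shared state and arbitrary local operations. Classical helpers obey a similar formula in which the distribution must be uniform on a subspace. Finally, for every $k$, two helpers can both meet the superdense-coding bound only if the set of changes is spectral in the sense of Fuglede.

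## 1 Introduction

A storage node that was offline during an edit has to catch up afterwards. In the oblivious update model of Nakkiran, Shah, and Rashmi [1] there is no log, so each helper knows only what it currently stores. For MDS codes at least $k$ helpers are needed, and we study updates from exactly $k$.

Dubey [2] asked what happens when the helpers share entanglement. Using CSS codes, he obtained a saving of a factor of two for $\alpha=2$, and proposed the same factor, up to rounding, for all $\alpha$. That protocol delivers the whole new share and never consults the old one. For $\alpha>2$ this can be wasteful, and the converse stated in [2] does not hold (Section 8.2). Two questions therefore remain. What governs the bandwidth once the old share is used? And does entanglement then offer anything beyond superdense coding?

**Our contribution.** Let $E\subseteq\mathbb F_q^\alpha$ be the set of possible changes to the stale node's content. Call a probability distribution on $\mathbb F_q^\alpha$ a *design* if its Fourier transform vanishes on $(E-E)\setminus\{0\}$. Let $\nu$ be the least support size of a design, and $\kappa$ the least support size of a design that is uniform on a subspace. Write $\gamma^{\rm cl}$ and $\gamma^{\rm q}$ for the optimal classical and entanglement-assisted bandwidths. All logarithms written $\log$ are binary.

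**Theorem 1 (Main result).** *Consider zero-error oblivious update from $k\ge2$ helpers in a linear $(n,k)$ MDS code over a prime field $\mathbb F_q$, with finite-dimensional entanglement. Put $D=\lceil\sqrt\nu\rceil$.*

*(a) The bandwidths satisfy*
$$k\log D-\tfrac12D^2\alpha\log q\le\gamma^{\rm q}\le(k+2)\log D,\qquad (k-2\kappa)\log\kappa\le\gamma^{\rm cl}\le k\log\kappa .$$

*(b) Always $\gamma^{\rm cl}\le4\gamma^{\rm q}$. There are codes with $q=2$ and $t=1$ for which $\gamma^{\rm cl}/\gamma^{\rm q}\to4$ as $\alpha\to\infty$, uniformly over stale nodes and helper sets.*

*(c) Every helper sends a system of dimension at least $\sqrt{|E|}$. If two helpers attain this value in the same protocol, then $\nu=|E|$. Conversely, if $\nu=|E|$ is a square and $k\ge3$, two helpers can attain it.*

The two quantum bounds in (a) agree asymptotically when $k\gg\nu\alpha\log q$. This covers the single-parity code with fixed $\alpha$ and growing $k$, as well as the Reed–Solomon codes of length $2^\alpha$ in Sections 7 and 8. The inequality in (b) and part (c) need no such assumption.

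**Key insight.** For the converse we examine what the helpers *keep*. Suppose that all helpers are run on a superposition of inputs with a common frequency $\lambda$. Correctness forces the distribution of $\lambda$, conditioned on any test of the retained systems, to be a design. If a helper sends dimension $d$, some test of its retained system rules out about a $1/d^2$ fraction of the remaining frequencies. After enough such helpers at most $d^2$ frequencies survive, and so $\nu\le d^2$.

**Related work.** Classical oblivious and sparse updates are studied in [1, 3]. Factor-two savings from entanglement are known for repair [4] and for linear computation over a quantum multiple-access channel [5, 6]. Our protocol combines two known tools: accumulating phases on a GHZ state [7, 8], and adding with a Bell pair [9]. Quantum advantages in zero-error coding with side information are known for a single sender [10, 11], for sources that do not arise from storage codes. The test for balanced strings in Section 7 is the Deutsch–Jozsa test as used in [12]. That many classical players are forced to use linear sketches is a theorem of Hosseini, Lovett, and Yaroslavtsev [13], up to constant factors and with bounded error. Our classical baseline is an elementary zero-error counterpart. The main new ingredients are the converse of Section 6 and the codes of Section 7.

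**Paper organization.** Section 2 sets up the model and Section 3 treats classical helpers. Section 4 gives a small example with gain above two. Sections 5 and 6 prove achievability and the converse. Section 7 establishes the factor four. Section 8 discusses scope, and Section 9 lists open questions.

## 2 Problem Formulation

### 2.1 Storage Code

Let $q$ be prime, $n>k\ge2$, $G=\mathbb F_q^\alpha$, and $\omega=e^{2\pi i/q}$. A file is a vector $m\in\mathbb F_q^{\alpha k}$, and node $i$ holds $\Gamma_im\in G$. The code is MDS if the contents of any $k$ nodes determine $m$. The matrices $\Gamma_i$ are part of the specification, since they determine the effect of changing a file symbol.

### 2.2 Oblivious Update Problem

The file changes from $m$ to $m'$ with $\operatorname{wt}(m'-m)\le t$, where $t\ge1$. Node $s$ knows $\Gamma_sm$ and must output $\Gamma_sm'$ with certainty. It receives one message from each of $k$ other nodes $h_1,\dots,h_k$, and helper $i$ knows only $\Gamma_{h_i}m'$. Define
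$$E=\{\Gamma_su:\operatorname{wt}(u)\le t\},\qquad S=(E-E)\setminus\{0\}.$$
The set $S$ is nonempty and closed under multiplication by nonzero scalars.

### 2.3 Entanglement-Assisted Model

The parties share a state on finite-dimensional systems $A_0,A_1,\dots,A_k$, where $A_0$ belongs to the stale node. Helper $i$ applies to $A_i$ a channel that depends on its data, and sends the output $Q_i$, of dimension $D_i$. The stale node measures $A_0Q_1\cdots Q_k$ in a way that may depend on its old content.

**Definition 1 (Bandwidth).** $\gamma^{\rm q}$ is the minimum of $\sum_i\log D_i$ over correct protocols. $\gamma^{\rm cl}$ is the same minimum without entanglement, when helper $i$ sends one of $D_i$ classical messages.

Our protocols have trivial $A_0$, as in [2]. Our lower bounds allow any $A_0$.

**Lemma 1 (Reduction to a sum).** *After invertible local relabelings, the helpers' data $x=(x_1,\dots,x_k)$ range over $G^k$, and $\Gamma_sm'=\sigma(x):=\sum_ix_i$. Let $\rho_x$ be the resulting state of $A_0Q_1\cdots Q_k$. A correct decoder exists if and only if*
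$$\rho_x\rho_{x'}=0\quad\text{whenever }\sigma(x)-\sigma(x')\in S.\tag{1}$$

*Proof.* By the MDS property, $\Gamma_s=\sum_iP_i\Gamma_{h_i}$ for square matrices $P_i$. If $P_id=0$, the file with content $d$ at $h_i$ and zero at the other helpers vanishes on $k$ nodes, so $d=0$. Thus $P_i$ is invertible, and we put $x_i=P_i\Gamma_{h_i}m'$. The old content $z$ is compatible with $x$ exactly when $\sigma(x)\in z+E$. For each $z$, the states belonging to different such sums must be perfectly distinguishable. This is (1). ∎

**Definition 2 (Designs).** A design is a probability distribution $\mu$ on $G$ with $\hat\mu(g):=\sum_\lambda\mu(\lambda)\omega^{\lambda\cdot g}=0$ for all $g\in S$. The least support size of a design is $\nu$. The least index of a subspace $H\le G$ disjoint from $S$ is $\kappa$.

The uniform distribution on $H^\perp$ is a design exactly when $H\cap S=\emptyset$, so this agrees with the introduction. To a design we attach the unit vectors
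$$|v_y\rangle=\sum_\lambda\sqrt{\mu(\lambda)}\,\omega^{\lambda\cdot y}|\lambda\rangle,\qquad\langle v_{y'}|v_y\rangle=\hat\mu(y-y').\tag{2}$$

**Lemma 2.** *Every design satisfies $\mu(\lambda)\le1/|E|$ for all $\lambda$. Moreover $|E|\le\nu\le\kappa\le|E|^2$.*

*Proof.* The vectors $v_e$, $e\in E$, are orthonormal. Bessel's inequality for $|\lambda\rangle$ gives $|E|\mu(\lambda)\le1$, and hence $\nu\ge|E|$. The inequality $\nu\le\kappa$ is immediate.

Let $H$ be a maximal subspace disjoint from $S$. For $g\notin H$ the space $H+\mathbb F_qg$ meets $S$, so $g\in S+H$ by closure under scalars. The index of $H$ is therefore at most $|S|+1\le|E|^2$. ∎

**Remark 1 (Interleaved codes).** For an $\alpha$-fold interleaving of a scalar MDS code, $E$ is a Hamming ball of radius $t$. If $2t<\alpha$, then $\log_q\kappa$ is the least redundancy of a linear code of length $\alpha$ and distance greater than $2t$. Likewise $\nu$ is the least support size of a distribution that is uniform on every $2t$ coordinates, that is, of a weighted orthogonal array.

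## 3 Classical Baseline

**Theorem 2 (Classical bandwidth).** *We have $(k-2\kappa)\log\kappa\le\gamma^{\rm cl}\le k\log\kappa$. If $q=2$, then also $\gamma^{\rm cl}\ge(k-\alpha)\log\kappa$.*

*Proof.* For the upper bound, take $H$ of index $\kappa$ disjoint from $S$, and let helper $i$ send the coset $x_i+H$.

For the lower bounds, fix any randomness. Suppose that helpers $1,\dots,r$ each use fewer than $\kappa$ messages. Each of them sends a constant message on some set $K_i$ with $|K_i|>|G|/\kappa$. Put $K=K_1+\dots+K_r$. By (1), $K-K$ is disjoint from $S$. Every subspace contained in $K-K$ thus has at most $|G|/\kappa$ elements, and so contains no translate of any $K_i$.

Let $H$ be the stabilizer of $K$ under translation. It is a subspace contained in $K-K$, so $|K_i+H|\ge2|H|$. Kneser's theorem [14] is the second inequality in
$$|G|\ge|K|\ge|H|+\sum_{i=1}^r\bigl(|K_i+H|-|H|\bigr)>\frac{r|G|}{2\kappa}.$$
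Hence $r<2\kappa$.

Now let $q=2$ and $H_0=\{0\}$. Given a subspace $H_{j-1}\subseteq\sum_{i<j}(K_i-K_i)$, choose $g\in(K_j-K_j)\setminus H_{j-1}$ and put $H_j=H_{j-1}+\{0,g\}$. Then $H_r$ has dimension $r$ and is disjoint from $S$, so $r<\alpha$. ∎

## 4 Illustrative Example: One Parity Node, $\alpha=35$

### 4.1 Setup

Let $k$ nodes store 35 file bits each, and let one more node store their bitwise sum. For $t=1$ we have $E=\{0,e_1,\dots,e_{35}\}$. A linear map that is injective on these 36 points needs six output bits, and six suffice. So $\kappa=64$.

### 4.2 Protocol

Take a Hadamard matrix of order 36 whose row $0$ is all ones. Each column defines a vector $\lambda\in\mathbb F_2^{35}$ by writing its entry in row $j$ as $(-1)^{\lambda_j}$. Orthogonality of the rows says that the uniform distribution on these vectors is a design. Thus $\nu=36$.

The helpers share $\frac16\sum_\lambda|\lambda\rangle^{\otimes k}$, and helper $i$ applies the sign $(-1)^{\lambda\cdot x_i}$. Section 5 shows how to move the resulting state $v_{\sigma(x)}$ to the stale node, with all but at most two helpers sending dimension 6. The 36 candidates for $\sigma(x)$ give orthogonal states.

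### 4.3 Properties

As $k\to\infty$, the cost per helper tends to $6$ bits classically and to $\log 6$ qubits with entanglement. The ratio exceeds $2.32$, already for a single parity check and a single flipped bit.

## 5 General Achievability

**Theorem 3 (Achievability).** *With $D=\lceil\sqrt\nu\rceil$, we have $\gamma^{\rm q}\le(k+2)\log D$, using entanglement among the helpers only.*

*Proof.* Fix a design $\mu$ with support $\Lambda$ of size $\nu$, and an injection $\iota:\Lambda\to\mathbb Z_D^2$. Put $\zeta=e^{2\pi i/D}$.

**Encoding.** The helpers share $\sum_\lambda\sqrt{\mu(\lambda)}\,|\iota(\lambda)\rangle^{\otimes k}$. Helper $i$ multiplies $|\iota(\lambda)\rangle$ by $\omega^{\lambda\cdot x_i}$. Each helper $i<k$ then measures its register in the Fourier basis of $\mathbb Z_D^2$, obtaining $u_i$. With $u=\sum_{i<k}u_i$, the last register is left in the state
$$\sum_\lambda\sqrt{\mu(\lambda)}\,\omega^{\lambda\cdot\sigma(x)}\zeta^{-u\cdot\iota(\lambda)}|\iota(\lambda)\rangle.$$
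Helper $k$ sends this register, which has dimension $D^2$.

**Delivering $u$.** Group helpers $1,\dots,k-1$ into pairs. Each pair also shares $|\Omega\rangle=D^{-1/2}\sum_j|j,j\rangle$. Let $\mathsf X|j\rangle=|j+1\rangle$ and $\mathsf Z|j\rangle=\zeta^j|j\rangle$. If the two outcomes in a pair are $(a,b)$ and $(a',b')$, the helpers apply $\mathsf X^a\mathsf Z^b$ and $\mathsf X^{-a'}\mathsf Z^{b'}$ and send their halves. Up to a phase, the result is $(\mathsf X^{a+a'}\mathsf Z^{b+b'}\otimes I)|\Omega\rangle$. A Bell measurement reveals the sum of the two outcomes. An unpaired helper sends $u_i$ directly, in dimension $D^2$.

**Update.** The stale node computes $u$, removes the corresponding phases, and holds $v_{\sigma(x)}$. If its old content is $z$, the vectors $v_{z+e}$, $e\in E$, are orthonormal by (2). It can therefore identify $\sigma(x)$ with certainty.

At most two helpers send dimension $D^2$, and the others send dimension $D$. ∎

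## 6 Converse

Fix a correct protocol. By enlarging $A_0$, we may assume that the shared state $\psi$ is pure. Dilate the channel of helper $i$ on input $g\in G$ to an isometry $U_{i,g}:A_i\to R_i\otimes Q_i$, where $R_i$ is retained. Put $F_i=\mathbb C^G\otimes R_i$ and $F=F_1\otimes\dots\otimes F_k$. For $\lambda\in G$ define
$$J_{i,\lambda}=|G|^{-1/2}\sum_{g\in G}\omega^{\lambda\cdot g}\,|g\rangle\otimes U_{i,g}\ :\ A_i\to F_i\otimes Q_i .$$
Orthogonality of characters gives
$$J_{i,\lambda}^\dagger J_{i,\lambda'}=\delta_{\lambda\lambda'}I.\tag{3}$$
So these maps are isometries with mutually orthogonal ranges. Let $\Psi_\lambda=(J_{1,\lambda}\otimes\dots\otimes J_{k,\lambda})\psi$.

**Lemma 3 (Tests of the retained systems give designs).** *For every operator $M\ge0$ on $F$, the function $w(\lambda)=\langle\Psi_\lambda|M|\Psi_\lambda\rangle$ is either zero or a positive multiple of a design.*

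*Proof.* Clearly $w\ge0$. Put $\psi_x=(\bigotimes_iU_{i,x_i})\psi$, and let $M_{x'x}=\langle x'|M|x\rangle$, an operator on $R_1\cdots R_k$. Then
$$\sum_\lambda w(\lambda)\omega^{\lambda\cdot g}=|G|^{1-k}\sum_{\sigma(x')-\sigma(x)=g}\langle\psi_{x'}|M_{x'x}|\psi_x\rangle .$$
Let $g\in S$. For each pair in the sum, (1) provides a projector on $A_0Q_1\cdots Q_k$ that fixes $\psi_x$ and annihilates $\psi_{x'}$. It commutes with $M_{x'x}$, so the term is zero. ∎

**Theorem 4 (Converse).** *For every positive integer $N<\nu$, fewer than $N\ln|G|$ helpers have $D_i^2\le N$. Consequently, with $D=\lceil\sqrt\nu\rceil$,*
$$\gamma^{\rm q}\ge k\log D-\tfrac12D^2\log|G|.$$

*Proof.* Suppose that helpers $1,\dots,r$ have $D_i^2\le N$.

**Step 1: Surviving frequencies.** We choose unit vectors $\phi_j\in F_j$ one at a time. After $j$ choices, put
$$\xi^{\,j}_\lambda=\Bigl(\bigotimes_{i\le j}\langle\phi_i|J_{i,\lambda}\Bigr)\psi,\qquad\Lambda_j=\{\lambda:\xi_\lambda^{\,j}\ne0\}.$$
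Thus $G=\Lambda_0\supseteq\Lambda_1\supseteq\cdots$. Apply Lemma 3 to $M=\bigotimes_{i\le j}|\phi_i\rangle\langle\phi_i|\otimes I$. The remaining maps $J_{i,\lambda}$ are isometries, so $w(\lambda)=\|\xi_\lambda^{\,j}\|^2$. Therefore
$$\Lambda_j\neq\emptyset\ \Longrightarrow\ |\Lambda_j|\ge\nu.\tag{4}$$

**Step 2: One helper removes many frequencies, but not all.** Suppose that $\Lambda=\Lambda_{j-1}$ is nonempty and $j\le r$. For $\lambda\in\Lambda$, let $V_\lambda\subseteq A_j$ be the support of the reduced operator of $\xi_\lambda^{\,j-1}$ on $A_j$. Put $d_\lambda=\dim V_\lambda\ge1$ and $\Delta=\sum_{\lambda\in\Lambda}d_\lambda$. Define
$$W_\lambda=\operatorname{span}\{(I\otimes\langle u|)J_{j,\lambda}v:\ v\in V_\lambda,\ u\in Q_j\}\subseteq F_j .$$
Then $\dim W_\lambda\le D_jd_\lambda$. By the Schmidt decomposition, $\xi^{\,j}_\lambda=0$ exactly when $\langle\phi_j|J_{j,\lambda}$ vanishes on $V_\lambda$. This holds exactly when $\phi_j\perp W_\lambda$.

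Let $W=\sum_{\lambda\in\Lambda}W_\lambda$. By (3), the spaces $J_{j,\lambda}V_\lambda$ are mutually orthogonal and have dimensions $d_\lambda$. They all lie in $W\otimes Q_j$. Hence $\dim W\ge\Delta/D_j$.

Let $T$ consist of the $\lceil|\Lambda|/N\rceil-1$ elements of $\Lambda$ with the smallest $d_\lambda$. Then
$$\dim\sum_{\lambda\in T}W_\lambda\le D_j\frac{|T|}{|\Lambda|}\Delta<\frac{D_j\Delta}{N}\le\frac{\Delta}{D_j}\le\dim W .$$
So there is a unit vector $\phi_j\in W$ orthogonal to every $W_\lambda$ with $\lambda\in T$. Since it lies in $W$, it is not orthogonal to all the $W_\lambda$. Thus $\Lambda_j$ is nonempty and disjoint from $T$. As $|T|\ge|\Lambda|/N-1$, we obtain
$$|\Lambda_j|-N\le(1-1/N)\bigl(|\Lambda_{j-1}|-N\bigr).$$

**Step 3: Iterating.** By (4) and Step 2,
$$1\le\nu-N\le|\Lambda_r|-N<e^{-r/N}|G|.$$
Hence $r<N\ln|G|$.

**Step 4: Summing.** Order the helpers so that $D_1\le\dots\le D_k$, and put $K=D^2\ln|G|$. If $D_j<D$, then $D_j^2<\nu$. Step 3 with $N=D_j^2$ gives $j<D_j^2\ln|G|$. So $j<K$ and $D/D_j\le\sqrt{K/j}$. Therefore
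$$k\log D-\sum_j\log D_j\le\frac12\sum_{1\le j\le K}\log\frac Kj\le\frac12\int_0^K\log\frac Ku\,du=\frac12D^2\log|G|.\qquad∎$$

Theorems 2–4 prove Theorem 1(a). Lemma 3 also has consequences when there are few helpers.

**Theorem 5 (One helper and two helpers).** *Every helper has $D_i^2\ge|E|$. If two helpers have $D_i^2=|E|$, then $\nu=|E|$.*

*Proof.* Let $L$ be uniform on $G$. Given $L=\lambda$, prepare $\Psi_\lambda$, and let $\tau_\lambda$ be its reduced state on $F$. Let $\bar\tau$ be the average of the $\tau_\lambda$. Lemmas 2 and 3, applied to all $M\ge0$, give $\tau_\lambda\le(|G|/|E|)\bar\tau$. Operator monotonicity of the logarithm then gives $I(L;F)\le\log(|G|/|E|)$.

By (3), $I(L;F_iQ_i)=\log|G|$. Also $I(L;Q_i|F_i)\le2\log D_i$. Thus
$$\log|G|-2\log D_i\le I(L;F_i)\le I(L;F)\le\log|G|-\log|E|,\tag{5}$$
which proves the first claim.

Suppose that $D_1^2=D_2^2=|E|$. Then (5) forces $I(L;F_1)=I(L;F_2)=I(L;F_1F_2)$. We use two known facts.

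- If $I(A;C|B)=0$, some channel $B\to BC$ takes $\rho_{AB}$ to $\rho_{ABC}$ [15].
- If one channel takes each state of a family to a bipartite state with both marginals equal to the input, then the family commutes [16].

Write superscripts for marginals. The first fact gives a channel taking $\tau_\lambda^{1}$ to $\tau_\lambda^{12}$ for all $\lambda$. Applied in the other direction and followed by a partial trace, it gives a channel taking $\tau_\lambda^{2}$ to $\tau_\lambda^{1}$. Composing the two and using the second fact, we see that the $\tau^1_\lambda$ commute.

Measure $F_1$ in a common eigenbasis, with outcome $O$. Then $I(L;O)=I(L;F_1)$, so $H(L|O)=\log|E|$. By Lemma 3, every posterior distribution of $L$ is a design. By Lemma 2, its entropy is at least $\log|E|$, with equality only if it is uniform on $|E|$ points. Hence $\nu=|E|$. ∎

For $k\ge3$ the protocol of Theorem 3 contains at least one pair of helpers sending dimension $D$. This completes Theorem 1(c).

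**Corollary 1.** *For every linear MDS code, $\gamma^{\rm cl}\le k\log\kappa\le2k\log|E|\le4\gamma^{\rm q}$.*

## 7 The Factor of Four

Throughout this section $q=2$, $t=1$, and $\alpha$ is sufficiently large.

**Theorem 6 (Quartering).** *Let $C\subseteq(\mathbb F_2^\alpha)^n$ be any $\mathbb F_2$-linear $(n,k)$ MDS code with $n\ge2^{2\alpha/3}$ and $0.9n\le k<n$, for example a Reed–Solomon code over $\mathbb F_{2^\alpha}$ with these parameters. Then $C$ has a binary generator matrix such that, for every stale node and every set of $k$ helpers,*
$$\gamma^{\rm cl}\ge k\bigl(\alpha-O(\sqrt\alpha)\bigr),\qquad\gamma^{\rm q}\le k\bigl(\alpha/4+O(\sqrt\alpha\log\alpha)\bigr).$$

Write $\alpha=2a+c$ with $c\in\{\lceil\log\alpha\rceil+1,\lceil\log\alpha\rceil+2\}$. Let $G=G_1\times G_2$, where $G_1=\mathbb F_2^{a+c}$ and $G_2=\mathbb F_2^a$. We first find a set of differences in $G_2$ that is cheap for designs and expensive for subspaces. We then build a set $E$ around it, and finally an encoder that produces this $E$ at every node.

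**Lemma 4 (Balanced strings).** *Let $b$ be a power of two with $2\le b\le a/2$, and let $\ell=\lfloor2a/b\rfloor+1$. There is a set $S_0\subseteq G_2\setminus\{0\}$ that meets every subspace of dimension $2b$, and on which the Fourier transform of some distribution with support size at most $(2b)^\ell$ vanishes.*

*Proof.* Choose independent uniform linear maps $L_1,\dots,L_\ell:G_2\to\mathbb F_2^{2b-1}$. Fix a subspace $H$ of dimension $2b$. The target has at most $4\cdot2^{b(b-1)}$ subspaces of dimension $b-1$, and each contains $L_jH$ with probability $2^{-2b^2}$. So $\Pr[\dim L_jH<b]\le2^{-b^2}$. There are at most $2^{2ab}$ choices of $H$, and $\ell b^2>2ab$. We can therefore fix the maps so that every such $H$ has $\dim L_jH\ge b$ for some $j$.

Every subspace of $\mathbb F_2^{2b-1}$ of dimension at least $b$ contains a word of weight $b$ (compare [17]). To see this, restrict to the subspace the elementary symmetric polynomials of degrees $1,2,4,\dots,b/2$. They vanish at $0$ and their degrees sum to $b-1$. By the Chevalley–Warning theorem they have a nonzero common zero. By Lucas's theorem its weight is divisible by $b$, and hence equals $b$.

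So $S_0=\{y:\operatorname{wt}(L_jy)=b\text{ for some }j\}$ meets every such $H$. Let $\eta_1,\dots,\eta_\ell$ be independent and uniform on $\{0,e_1,\dots,e_{2b-1}\}$. The distribution of $\sum_jL_j^{\mathsf T}\eta_j$ has Fourier transform $\prod_j\bigl(1-\operatorname{wt}(L_jy)/b\bigr)$, which vanishes on $S_0$. ∎

**Lemma 5 (A graph with many differences).** *There is $f:G_1\to G_2$ with $f(0)=0$ whose graph $\Phi$ has the following properties.*

1. *$\Phi-\Phi$ contains every $(g,y)$ with $g\ne0$.*
2. *$|\mathbb E_{z\in\Phi}(-1)^{\lambda\cdot z}|\le2^{-a/2}$ for every nonzero $\lambda\in G$.*

*Proof.* Choose $f$ uniformly among all functions. For $g\ne0$, the set $G_1$ splits into $2^{a+c-1}$ pairs with difference $g$. Each pair independently produces the difference $(g,y)$ with probability $2^{-a}$. So $(g,y)$ is missed with probability at most $\exp(-2^{c-1})\le e^{-\alpha}$.

If the $G_2$-component of $\lambda\neq 0$ is zero, the average in (2) of this lemma is zero. Otherwise it is a mean of $2^{a+c}$ independent uniform signs. By Hoeffding's inequality, the bound fails with probability at most $2e^{-\alpha}$.

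Since $3\cdot2^\alpha e^{-\alpha}<1$, some $f$ has both properties. Subtracting $f(0)$ preserves them. ∎

Given any nonempty $S_0\subseteq G_2\setminus\{0\}$, choose a surjection $\pi:G_1\to S_0$ and put
$$E=\Phi\cup\{(g,f(g)+\pi(g)):g\in G_1\}.$$
Then $0\in E$, $|E|=2^{a+c+1}$, and
$$S=\{(g,y):g\ne0\}\ \cup\ (\{0\}\times S_0).\tag{6}$$

**Lemma 6 (The encoder).** *For this $E$, every code $C$ as in Theorem 6 has a basis contained in $E^n$ in which every element of $E$ occurs in every position.*

*Proof.* Let $T\subseteq[n]$ with $|T|\le n/16$, and let $v\in E^T$. The set $C_v=\{z\in C:z_T=v\}$ is an affine space of dimension $(k-|T|)\alpha$. We claim that $C_v\cap E^n$ affinely spans it.

Let $z\in G^n$ equal $v$ on $T$, with its other entries independent and uniform on $\Phi$. For $u\in G^n$ put
$$\Sigma(u)=|C^\perp|\;\mathbb E\bigl[\mathbf 1_C(z)(-1)^{u\cdot z}\bigr]=\sum_{u'\in u+C^\perp}\mathbb E(-1)^{u'\cdot z}.$$
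If $u'$ has $j$ nonzero entries outside $T$, its term has modulus at most $2^{-aj/2}$ by Lemma 5.

Any $k$ entries of a uniform codeword are jointly uniform. Hence nonzero words of $C^\perp$ have more than $k$ nonzero entries, and at most one word of each coset has $j\le(k-|T|)/2$. The other terms have total modulus at most
$$2^{\alpha(n-k)}\,2^{-a(k-|T|)/4}\le\delta:=2^{n(0.1\alpha-0.209a)}.$$
Here $\delta\to0$, because $\alpha=2a+O(\log a)$.

In particular $\Sigma(0)\ge1-\delta>0$, so $C_v\cap E^n$ is nonempty. Suppose that $z\mapsto u\cdot z$ is not constant on $C_v$. Then no word of $u+C^\perp$ is supported in $T$, and so $|\Sigma(u)|\le2^{-a/2}+\delta<\Sigma(0)$. If this functional were constant on $C_v\cap E^n$, we would have $|\Sigma(u)|=\Sigma(0)$. This proves the claim.

Partition $[n]$ into 17 sets of size at most $n/16$. For each part $T$ and each $e\in E$, choose a word of $C\cap E^n$ that equals $e$ throughout $T$ and is independent of the words already chosen. The claim makes this possible, since
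$$(k-|T|)\alpha>17|E|=2^{\alpha/2+O(\log\alpha)}.$$
By the claim with $T=\emptyset$, these words extend to a basis of $C$ inside $E^n$. ∎

*Proof of Theorem 6.* Take $S_0$ from Lemma 4 with $\sqrt a\le b<2\sqrt a$, and encode the file bits with the basis from Lemma 6. Flipping one bit adds one basis word to the stored codeword. So at every node the set of possible changes is exactly $E$, and (6) holds.

A subspace disjoint from $S$ lies in $\{0\}\times G_2$ and avoids $S_0$. Its dimension is therefore less than $2b$, and $\log\kappa>\alpha-2b$. Theorem 2 gives $\gamma^{\rm cl}\ge(k-\alpha)(\alpha-2b)$.

The product of the uniform distribution on $G_1$ with the distribution from Lemma 4 is a design. Thus
$$\log\nu\le a+c+\ell\log(2b)=\alpha/2+O(\sqrt\alpha\log\alpha).$$
Now apply Theorem 3. Since $k$ is exponential in $\alpha$, both bounds take the stated form. ∎

Together with Corollary 1, this proves Theorem 1(b).

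## 8 Discussion

### 8.1 Mechanism: Spectral Sets and Tiles

The equality $\kappa=|E|$ says that $E$ tiles $G$ by translates along a subspace. The equality $\nu=|E|$ says that the functions on $E$ have an orthogonal basis of characters, which is the definition of a spectral set [18]. Tao [19] used Hadamard matrices to construct spectral sets that do not tile, and the set in Section 4 is of this kind. With many helpers, the gain $\log\kappa/\log\lceil\sqrt\nu\rceil$ is, up to rounding, the product of two factors. Superdense coding contributes $2$. The passage from subspaces to designs contributes $\log\kappa/\log\nu$, which lies between $1$ and $2$.

For the binary single-parity code with $t=1$, $k\ge3$, and $\alpha=d^2-1$, Theorem 1(c) takes a concrete form. Two helpers can both send dimension $d$ if and only if a Hadamard matrix of order $d^2$ exists. Determining the exact feasible dimensions for this code therefore includes the Hadamard conjecture for square orders.

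### 8.2 Comparison with the CSS Protocol

If $\alpha\le2t$, then $S=G\setminus\{0\}$ and $\nu=\kappa=q^\alpha$. For $\alpha=2$ our formula gives $\log q$ per helper, in agreement with [2].

For $t=1$ and $\alpha>2$, the classical and quantum lower bounds in [2] require the stale node to distinguish all $q^\alpha$ contents. By Lemma 1, it need only distinguish contents whose difference lies in $S$. For instance, the Cauchy codes of [1] have $\kappa\le q^2$ for every $\alpha$. Theorem 3 then gives $\gamma^{\rm q}\le(k+2)\log q$. This is less than the value $\lceil\alpha/2\rceil k\log q$ stated in [2] whenever $\alpha,k\ge3$. The achievability result of [2] is unaffected.

### 8.3 Scope and Extensions

Theorem 4 cannot be obtained by adding bounds for individual helpers. The following example borrows the use of covering codes from a classical separation of Podolskii and Sluch [20].

**Proposition 1.** *Reed–Solomon codes over $\mathbb F_{2^\alpha}$ with $n=2^\alpha$ and $0.9n\le k<n$ have binary encoders with the following property for $t=1$ and $\alpha\to\infty$. The bandwidth is $\gamma^{\rm q}=(3/8+o(1))k\alpha$, yet any one chosen helper can send fewer than $0.3\alpha$ qubits.*

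*Proof.* Use Lemma 6 with $S_0=\{y:\operatorname{wt}(y)>a/2\}$, and put $r=\lceil a/2\rceil$. By (6), every design is the product of the uniform distribution on $G_1$ with some $\mu_0$ whose transform vanishes on $S_0$. The function $(-1)^{\operatorname{wt}(\lambda)}\mu_0(\lambda)$ then sums to zero on every subcube that fixes fewer than $r$ coordinates.

In any nonempty set of fewer than $2^r$ points, such a subcube isolates one point: repeatedly split on a nonconstant coordinate and keep the smaller side. Hence $\nu\ge|G_1|2^r$. The subspace of $\{0\}\times G_2$ on which $r$ given coordinates vanish is disjoint from $S$, so equality holds. Thus $\log\nu=(3/4+o(1))\alpha$ and $k\gg\nu\alpha$. Theorem 1(a) gives the value of $\gamma^{\rm q}$.

For the second claim, cover $G_2$ by $2^{(1-h(1/4)+o(1))a}$ Hamming balls of radius $\lfloor a/4\rfloor$, where $h$ is the binary entropy. Random centers achieve this. The chosen helper reports the $G_1$-part of its input and a ball containing the $G_2$-part. The other helpers send everything. Two inputs with the same report do not differ by an element of $S$, so (1) holds. The report can be superdense coded, with another helper forwarding the entangled partner. The chosen helper then sends $(2-h(1/4)+o(1))\alpha/4<0.3\alpha$ qubits. ∎

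**Remark 2 (Zero error matters).** Suppose that shared randomness and error probability $\varepsilon$ are allowed. A random linear hash then needs at most $\log(q|E|/\varepsilon)$ bits per helper, while the superdense-coding bound gives $D_i^2\ge(1-\varepsilon)|E|$. For fixed $q$ and $\varepsilon$ and growing $|E|$, the gain is at most $2+o(1)$. The factor four belongs to the exact model of [1, 2].

**Remark 3 (Encoders and field size).** The encoders in Theorem 6 are shown to exist by probabilistic arguments, and they are not systematic. The upper bound of four holds over every prime field, but we have shown it to be sharp only for $q=2$.

## 9 Conclusion

For zero-error update of a linear MDS code from $k$ helpers, entanglement saves at most a factor of four, and binary encodings of Reed–Solomon codes approach this limit. When the helpers are numerous, the classical cost is set by the smallest linear design and the quantum cost by the smallest design of any kind.

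Open questions include the following.

1. What is the bandwidth when $k$ is small compared with $\nu\alpha\log q$, as it typically is for dense generator matrices? There our bounds $\frac k2\log|E|$ and $(k+2)\log\lceil\sqrt\nu\rceil$ need not meet.
2. For $q=2$, can the number of exceptional helpers in Theorem 4 be reduced to a polynomial in $\alpha$, as in Theorem 2?
3. Is four sharp over odd prime fields, or for interleaved codes?
4. What replaces $\nu$ when more than $k$ helpers take part?
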